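\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{assh}{Hypothesis}
\newdefinition{defi}{Definition}

\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calP}{\mathcal P}
\newcommand{\calT}{\mathcal T}
\newcommand{\eps}{\epsilon}
\def\E{\mathbb E}
\def\P{\mathbb P}

\begin{document}

\begin{frontmatter}
\title{On the Set of Stationary Limits of Finite State Mean Field Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ interacting objects, each with finitely many states. They jump one at a time along a strongly connected graph, at rates that converge uniformly to given positive Lipschitz functions. Every limit point of the invariant probabilities of the occupancy measure is known to be invariant for the mean field ODE. We determine exactly which probabilities occur when the rates range over all sequences with the given limit. They are the invariant probabilities of the ODE carried by a compact set, which we construct from the quasi-potential. No assumption is made on the limit sets of the ODE. For processes on a general Polish space, we also show that convergence at fixed times on a forward invariant Borel set makes the restriction of any limit point to this set invariant.
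\end{abstract}
\end{frontmatter}

\section{Introduction}

A mean field limit theorem describes a large stochastic system over a finite time horizon, and one would like to know what it says about the stationary regime. \citet{BLB11} give a general answer. If processes $Y^N$ on a Polish space converge at every fixed time to a deterministic process $\varphi$ whenever their initial conditions converge, then every limit point of their invariant probabilities $\Pi^N$ is invariant for $\varphi$. This condition is only necessary. It does not, for example, separate the stable equilibria of a bistable model from the unstable one. In this paper we replace it, for finite state mean field interaction models, by a condition that is necessary and sufficient.

To be specific, we fix positive Lipschitz jump rates $q$ on a finite, strongly connected graph. We consider all models in which objects jump one at a time, at rates $q^N$ that converge uniformly to $q$. All these models have the same ODE and the same large deviation functional. We construct from $q$ a compact set $Z$, and prove that a probability is a limit point of $\Pi^N$ for one of these models if and only if it is invariant for $\varphi$ and carried by $Z$ (Theorem~\ref{thm-main}). The ODE may have any number of equilibria, limit cycles or chaotic sets. Most of the work is in the sufficiency, where we construct rates $q^N$ for which the whole sequence $\Pi^N$ converges to a prescribed probability. The theorem thus gives all that the limit rates imply about the limit points. It does not say which probability on $Z$ is selected by the particular sequence $q^N=q$.

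As a special case, $\Pi^N$ converges for all these models if and only if $Z$ carries a single invariant probability (Corollary~\ref{coro-unique}). For this class of models, this turns the global attraction criterion of \citet[Corollary~1]{BLB11} into an exact criterion. We also give an elementary extension of their main theorem on a general Polish space (Theorem~\ref{thm-inv}). It requires convergence only on a forward invariant subset, and it applies to sequences $\Pi^N$ that are not tight.

The invariance of limit points has been established in other settings, for example for stochastic evolution systems \citep{CDJZ} and for some discontinuous maps \citep{Attali}. The refinements closest to ours locate the support of the limit points. \citet{B98} gives conditions under which it lies in the attractors; see \citet{JWZZ} for more recent results on supports. When the limit sets lie in finitely many classes for the quasi-potential, the spanning tree formula of \citet[Ch.~6]{FW} restricts the support to certain classes. \citet{BS} prove this for the models considered here, with $q^N=q$. \citet{Puh} allows a locally finite set of equilibria, and identifies the rate function of $\Pi^N$ by balancing probability fluxes across cuts at the exponential scale. Our Definition~\ref{def-bal}, and the necessity part of Theorem~\ref{thm-main}, adapt his idea to an arbitrary Birkhoff center.

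In the converse direction, \citet{BL} show that state dependent mutation rates can select any invariant probability of a finite Markov chain, and \citet{HJLY} stabilize attractors of an ODE by a choice of the diffusion matrix. These constructions change the noise at leading order, whereas we may change the rates only by a factor $1+o(1)$. To our knowledge, the sufficiency in Theorem~\ref{thm-main} is new even when there are finitely many classes. In that case it shows that every invariant probability on the classes retained by Freidlin and Wentzell does occur (Corollary~\ref{coro-fw}).

\section{Assumptions and Notation}

\subsection{Random Processes and Their Deterministic Limit}
\label{sec-gen}

Let $E$ be a Polish space, and give the set $\calP(E)$ of probabilities on $E$ the weak topology. For each $N$, let $Y^N$ be a process in $E$, in discrete or continuous time, with initial values in a Borel set $E^N$. For bounded continuous $h$, we assume that $P^N_th(y)=\E[h(Y^N(t))\mid Y^N(0)=y]$ is measurable in $y\in E^N$. We call $\Pi^N\in\calP(E)$ invariant for $Y^N$ if $\Pi^N(E^N)=1$ and $\Pi^N(P^N_th)=\Pi^N(h)$ for all such $h$ and all $t$.

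Let $G\subset E$ be a Borel set, and let $\varphi_t:G\to G$ be measurable for each $t$. A finite measure on $G$ is invariant for $\varphi$ if it is equal to its image by each $\varphi_t$.

\begin{assh}\label{hyp-1}
If $N_k\uparrow\infty$, $y_k\in E^{N_k}$ and $y_k\to y\in G$, then $P^{N_k}_th(y_k)\to h(\varphi_t(y))$ for every $t$ and every bounded continuous $h$ on $E$.
\end{assh}

For $G=E$ this is the hypothesis of \citet{BLB11}, read along subsequences, as it is used in their proof.

\subsection{Mean Field Interaction Models}
\label{sec-mf}

Let $\calE$ be the set of edges of a strongly connected directed graph on $\{1,\dots,d\}$, without loops, where $d\ge2$. Except in Section~\ref{sec-inv}, $E$ is from now on the simplex of probability vectors in $\mathbb R^d$, and $E^N=E\cap N^{-1}\mathbb Z^d$. We write $|\cdot|$ for the $\ell^1$ norm. For each $e\in\calE$ we fix a Lipschitz function $q_e:E\to(0,\infty)$. If $e=(i,j)$, we let $v_e$ be the $j$th basis vector minus the $i$th, and set $\beta_e(x)=x_iq_e(x)$.

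\begin{defi}\label{def-model}
A \emph{model with limit rates $q$} is a sequence of functions $q^N_e:E^N\to(0,\infty)$, $e\in\calE$, such that $\max_{e,x}|q^N_e(x)-q_e(x)|\to0$. Its occupancy measure $Y^N$ is the Markov chain on $E^N$ that jumps from $x$ to $x+v_e/N$ at rate $Nx_iq^N_e(x)$, for $e=(i,j)$.
\end{defi}

The chain $Y^N$ is irreducible, and $\Pi^N$ denotes its unique invariant probability. By \citet{Kurtz}, Hypothesis~\ref{hyp-1} holds with $G=E$, where $\varphi$ is the semi-flow of the ODE
\[
\dot x=\sum_e\beta_e(x)v_e .
\]

Let $R=\{z:\liminf_{t\to\infty}|\varphi_t(z)-z|=0\}$. Its closure $\calB$ is the Birkhoff center. The closure of every orbit contains a minimal set, and hence meets $R$. Every invariant probability is carried by $R$, by Poincar\'e's theorem. We have $\varphi_t(R)\subset R$, and each $z\in R$ is a limit of points of $\varphi_1(R)$, so that $\varphi_1(\calB)=\calB$.

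The vector $\varphi_1(x)$ is the law at time $1$ of a chain on $\{1,\dots,d\}$ whose rates are bounded below on $\calE$. Its coordinates are therefore positive, and $\calB$ lies in the relative interior of $E$. We fix $r_0>0$ such that the closed $r_0$-neighborhood of $\calB$ in the hyperplane $\{\sum_ix_i=1\}$ also lies in this interior. The functions $\beta_e$ are bounded below there.

Let $H=\{u\in\mathbb R^d:\sum_iu_i=0\}$. The vectors $v_e$ generate the group $H\cap\mathbb Z^d$. We fix linear forms $b_e$ such that $u=\sum_eb_e(u)v_e$ for all $u\in H$.

\subsection{Quasi-Potential and Balanced Functions}

For an absolutely continuous path $\gamma:[0,T]\to E$, let $S_T(\gamma)=\int_0^TL(\gamma,\dot\gamma)\,dt$, where
\[
L(x,v)=\inf\Big\{\sum_e\Big(a_e\log\frac{a_e}{\beta_e(x)}-a_e+\beta_e(x)\Big):\ a_e\ge0,\ \sum_ea_ev_e=v\Big\}.
\]
This functional vanishes only on solutions of the ODE. We use the following result of \citet[Theorem~3.9]{DRW}, in the case where one object jumps at a time. For $q^N=q$, see also \citet[Section~3]{BS}.

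\begin{quote}
(LDP) For every model with limit rates $q$, every $T>0$ and all $x^N\in E^N$ with $x^N\to x$, the laws of $Y^N$ started at $x^N$ satisfy the large deviation principle at speed $N$ in the Skorohod space $D([0,T],E)$. The rate function has compact level sets. It is equal to $S_T$ on absolutely continuous paths that start at $x$, and to $+\infty$ elsewhere.
\end{quote}

The quasi-potential is
\[
V(x,y)=\inf\{S_T(\gamma):T>0,\ \gamma(0)=x,\ \gamma(T)=y\}.
\]
It depends only on $q$, satisfies the triangle inequality, and vanishes when $y$ is on the orbit of $x$. For $W:E\to[0,\infty)$ and nonempty sets $A,B\subset E$, put
\[
\Phi_W(A,B)=\inf\{W(x)+V(x,y):x\in A,\ y\in B\}.
\]

\begin{defi}\label{def-bal}
A \emph{cover} is a pair $(A,B)$ of nonempty closed subsets of $E$ such that $\calB\subset A\cup B$. A function $W:E\to[0,\infty)$ is \emph{balanced} if $\Phi_W(A,B)=\Phi_W(B,A)$ for every cover. We let $W_*$ be the pointwise infimum of all balanced functions, and
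\[
Z=\{x\in E:W_*(x)=0\}.
\]
\end{defi}

The two sets of a cover may overlap. We show below that balanced functions exist. Proposition~\ref{prop-iter} computes $W_*$ from $V$ by a monotone iteration.

\subsection{Examples}

The assumptions on $q$ are those of \citet{BS}, whose main example is a backoff protocol for wireless networks. The convergence in Definition~\ref{def-model} is Assumption~2.2 of \citet{DRW}. Rates depend on $N$, for instance, as soon as an object reacts to the empirical measure of the other $N-1$ objects.

These assumptions hardly restrict the dynamics. Let $F:E\to H$ be any Lipschitz vector field with $F_j(x)>0$ when $x_j=0$. On the complete graph, the rates $q_{(i,j)}(x)=F_j(x)+Kx_j$ are positive for $K$ large, and their ODE is $\dot x=F(x)$.

\section{Limits of Invariant Probabilities}

\subsection{Invariance on a Polish Space}
\label{sec-inv}

\begin{thm}\label{thm-inv}
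In the setting of Section~\ref{sec-gen}, suppose that Hypothesis~\ref{hyp-1} holds. Let $\Pi^N$ be invariant for $Y^N$, and let $\Pi$ be a limit point of $(\Pi^N)$. Then the measure $\Pi_G=\Pi(\cdot\cap G)$ is invariant for $\varphi$.
\end{thm}

\begin{proof}
Let $\Pi^{N_k}\to\Pi$. As in \citet{BLB11}, Skorohod's theorem provides random variables $X^k\to X$ almost surely, with laws $\Pi^{N_k}$ and $\Pi$. Let $h\ge0$ be bounded and continuous. Almost surely, $\liminf_kP^{N_k}_th(X^k)$ is equal to $h(\varphi_t(X))$ on $\{X\in G\}$, and it is nonnegative elsewhere. Fatou's lemma gives
\[
\int_Gh\circ\varphi_t\,d\Pi\le\liminf_k\Pi^{N_k}(P^{N_k}_th)=\lim_k\Pi^{N_k}(h)=\Pi(h).
\]
Thus the image of $\Pi_G$ by $\varphi_t$ is at most $\Pi$. It is carried by $G$, so it is at most $\Pi_G$. It has the same total mass as $\Pi_G$, so the two measures are equal.
\end{proof}

The case $G=E$ is the main theorem of \citet{BLB11}. If $(\Pi^N)$ is not tight, embed $E$ as a $G_\delta$ subset of a compact metric space $\bar E$. Hypothesis~\ref{hyp-1} still holds in $\bar E$, with the same $G$, and limit points always exist in $\calP(\bar E)$. The part of such a limit point that lies in $G$, which may be zero, is invariant.

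\subsection{Main Theorem}

\begin{thm}\label{thm-main}
Let the rates $q$ be as in Section~\ref{sec-mf}. Then $W_*$ is balanced and $Z$ is a nonempty compact set. For $\Pi\in\calP(E)$, the following are equivalent:
\begin{enumerate}
\item[(1)] $\Pi$ is a limit point of $(\Pi^N)$ for some model with limit rates $q$;
\item[(2)] $\Pi$ is invariant for $\varphi$ and $\Pi(Z)=1$;
\item[(3)] $\Pi^N\to\Pi$ for some model with limit rates $q$.
\end{enumerate}
\end{thm}

It is clear that (3) implies (1). After some estimates, we prove the first assertion and (1)$\Rightarrow$(2) in Section~\ref{sec-nec}, and (2)$\Rightarrow$(3) in Section~\ref{sec-suf}.

Terms $o(1)$ refer to $N\to\infty$ with all other parameters fixed, and are uniform over the points of $E^N$. Since $E^N$ has at most $(N+1)^d$ points, a sum of nonnegative terms over $E^N$ is equal to its largest term up to a factor $e^{o(N)}$. Constants $c,C$ are positive and depend only on $q$.

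\subsection{Preliminary Estimates}

Fix a model. Let $Q$ be the generator matrix of $Y^N$, let $\P_x$ be its law from $x$, and let $\tau_U=\inf\{t\ge0:Y^N(t)\in U\}$. The estimates of the first lemma are of the usual Freidlin--Wentzell type.

\begin{lem}\label{lem-est}
There is a continuous increasing function $\omega$ on $[0,2]$, with $\omega(0)=0$, such that $V(x,y)\le\omega(|x-y|)$. In particular $V$ is continuous. Moreover:
\begin{enumerate}
\item[(a)] For $N$ large, $\P_x(Y^N(\delta)=y)\ge e^{-N\omega(\delta)}$ whenever $x,y\in E^N$ and $|x-y|\le\delta\le2$.
\item[(b)] For each $T$, $\P_x(\tau_{\{y\}}\le T)\le e^{-N(V(x,y)-o(1))}$.
\item[(c)] For $x,y\in E$ and $\eps>0$ there is a $T$ such that, if $x^N\to x$ and $y^N\to y$ with $x^N,y^N\in E^N$, then $\P_{x^N}(Y^N(T)=y^N)\ge e^{-N(V(x,y)+\eps)}$ for $N$ large.
\item[(d)] For every open $O\supset\calB$ and $K>0$ there is a $T$ such that $\max_x\P_x(\tau_O>T)\le e^{-NK}$ for $N$ large. In particular $\max_x\E_x\tau_O$ stays bounded as $N\to\infty$.
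\end{enumerate}
\end{lem}

\begin{proof}
(a) For $N$ large we have $q^N_e\ge c$ and $\sum_eq^N_e\le C$, where we may take $c\le1/2$ and $C\ge d$. Label the $N$ objects. One goes from $x$ to $y$ by moving at most $N\delta$ of them, the $k$th one along a path of length $l_k<d$ in the graph. The probability that these jumps, and no others, occur during $[0,\delta]$ is at least
\[
e^{-CN\delta}\prod_k\frac{(c\delta)^{l_k}}{l_k!}\ge e^{-CN\delta}(c\delta/d)^{dN\delta}.
\]
This proves (a) with $\omega(\delta)=C\delta+d\delta\log(d/(c\delta))$. Apply the upper bound in (LDP) at time $\delta$, to closed balls shrinking to $y$. Together with (a), it gives $V(x,y)\le\omega(|x-y|)$. Continuity of $V$ follows from the triangle inequality.

(b) By compactness it is enough to consider sequences $x^N\to x$ and $y^N\to y$. The set of paths with $\inf_{t\le T}|\gamma(t)-y|\le\delta$ is closed, and the rate function is at least $V(x,y)-\omega(\delta)$ on it. Apply (LDP) and let $\delta\to0$.

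(c) Take a path from $x$ to $y$ with duration $T'$ and action at most $V(x,y)+\eps/3$. Take $\delta$ with $\omega(\delta)<\eps/3$. Apply the lower bound in (LDP) to the event $|Y^N(T')-y|<\delta/2$, and then use (a). This gives (c) with $T=T'+\delta$.

(d) Every orbit enters $O$. By compactness, all orbits do so before some time $T_0$. The set of paths that stay in $E\setminus O$ during $[0,T_0]$ is closed and contains no solution of the ODE. For each starting point, the rate function thus has a positive infimum on this set. Applying (LDP) along convergent subsequences of maximizing points, we get
\[
\limsup_N\frac1N\log\max_x\P_x(\tau_O>T_0)<0 .
\]
Both assertions follow by the Markov property.
\end{proof}

\begin{lem}\label{lem-bal}
If $W$ is balanced, then
\begin{equation}\label{eq-rep}
W(y)=\inf_{x\in\calB}\,[W(x)+V(x,y)],\qquad y\in E.
\end{equation}
Consequently $|W(x)-W(y)|\le\omega(|x-y|)$ and
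\begin{equation}\label{eq-dom}
W(y)\le W(x)+V(x,y),\qquad x,y\in E.
\end{equation}
Moreover $W$ is constant on each orbit in $\calB$, and there is a constant $C_0$ such that
\begin{equation}\label{eq-quad}
W(y)\le W(z)+C_0|y-z|^2,\qquad z\in\calB,\ y\in E.
\end{equation}
\end{lem}

\begin{proof}
The closure of the orbit of $y$ meets $\calB$, so $\Phi_W(\{y\},\calB)=W(y)$. Balance for the cover $(\{y\},\calB)$ is therefore \eqref{eq-rep}. The triangle inequality gives \eqref{eq-dom}, and hence the modulus of continuity.

By \eqref{eq-dom}, $W$ is nonincreasing along orbits. It is thus constant on the orbit of any point of $R$, and by continuity on the orbit of any point of $\calB$.

Since $W(y)-W(z)\le\omega(2)$, we need to prove \eqref{eq-quad} only for $|y-z|$ small. Write $z=\varphi_1(z')$ with $z'\in\calB$, and let $\gamma(t)=\varphi_t(z')+t(y-z)$ for $0\le t\le1$. Then $\dot\gamma=\sum_ea_ev_e$ with $a_e=\beta_e(\varphi_t(z'))+b_e(y-z)>0$, and $|a_e-\beta_e(\gamma)|\le C|y-z|$. Since $a\log(a/\beta)-a+\beta\le(a-\beta)^2/\beta$, we obtain $V(z',y)\le C_0|y-z|^2$. Now use \eqref{eq-dom} and $W(z')=W(z)$.
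\end{proof}

We next observe the chain only when it is in a nonempty set $U\subset E^N$. For $x,y\in U$, possibly equal, let
\[
g_U(x,y)=\sum_{x'\ne x}Q(x,x')\,\P_{x'}(Y^N(\tau_U)=y).
\]
The sum $\sum_yg_U(x,y)$ is the total jump rate at $x$, and is at most $CN$. The restriction of $Q$ to $E^N\setminus U$ is invertible. Hence a measure $\pi$ on $U$ has a unique extension to $E^N$ such that $\pi Q=0$ outside $U$. It is given by
\begin{equation}\label{eq-ext}
\pi(y)=\sum_{x\in U}\pi(x)\sum_{x'\ne x}Q(x,x')\,\E_{x'}\int_0^{\tau_U}\mathbf 1_{\{Y^N(t)=y\}}\,dt,\qquad y\notin U,
\end{equation}
and it satisfies
\begin{equation}\label{eq-def}
\pi Q(y)=\sum_{x\in U}\pi(x)g_U(x,y)-\pi(y)\sum_{x\in U}g_U(y,x),\qquad y\in U.
\end{equation}
For disjoint nonempty sets $A,B\subset E^N$ and a measure $w$, define the flux
\[
\Theta_w(A,B)=\sum_{x\in A,\ y\in B}w(x)\,g_{A\cup B}(x,y).
\]

\begin{lem}\label{lem-flux}
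Let $W\ge0$ satisfy \eqref{eq-dom}, and let $w=w^N$ be measures with $w(x)=e^{-N(W(x)+o(1))}$. Let $A^N,B^N\subset E^N$ be disjoint nonempty sets that converge in the Hausdorff metric to closed sets $A,B$. Suppose that $A^N\cup B^N\supset O\cap E^N$ for a fixed open set $O\supset\calB$. Then
\[
\Theta_w(A^N,B^N)=e^{-N(\Phi_W(A,B)+o(1))}.
\]
The same holds if all the limits are taken along a subsequence.
\end{lem}

\begin{proof}
Let $U=A^N\cup B^N$, and note that $W$ is continuous by \eqref{eq-dom}. Take $K>\Phi_W(A,B)$ and $T$ as in Lemma~\ref{lem-est}(d). If $Y^N(\tau_U)=y$, then $\tau_{\{y\}}\le T$ or $\tau_O>T$. Lemma~\ref{lem-est}(b) thus gives
\[
g_U(x,y)\le CN\big(e^{-N(V(x,y)-o(1))}+e^{-NK}\big).
\]
The upper bound follows by summation.

For the lower bound, let $(x,y)\in A\times B$ attain $\Phi_W(A,B)$, and choose $x^N\in A^N$ and $y^N\in B^N$ converging to $x$ and $y$. Given $\eps$, take $T$ as in Lemma~\ref{lem-est}(c). Call a jump \emph{successful} if it starts in $A^N$ and the next state of $U$ to be visited, the arrival state included, is in $B^N$. If $Y^N(0)=x^N$ and $Y^N(T)=y^N$, there is a successful jump in $[0,T]$. By the compensation formula and the strong Markov property, the expected number of successful jumps in $[0,T]$ is
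\[
\int_0^T\sum_{z\in A^N}\P_{x^N}(Y^N(t)=z)\sum_{z'\in B^N}g_U(z,z')\,dt .
\]
By Lemma~\ref{lem-est}(b) and \eqref{eq-dom}, $w(x^N)\P_{x^N}(Y^N(t)=z)\le e^{o(N)}w(z)$, uniformly in $t\le T$ and $z$. Hence
\[
w(x^N)\,e^{-N(V(x,y)+\eps)}\le T\,e^{o(N)}\,\Theta_w(A^N,B^N).
\]
Since $\eps$ is arbitrary, this proves the lower bound.
\end{proof}

\subsection{Proof of Necessity}
\label{sec-nec}

Take any model and a subsequence along which $\Pi^N\to\Pi$. By Theorem~\ref{thm-inv}, $\Pi$ is invariant.

Let $W^N(x)=-N^{-1}\log\Pi^N(x)$, so that $W^N\ge0$ and $\min W^N\to0$. Invariance gives
\[
\Pi^N(y)\ge\Pi^N(x)\,\P_x(Y^N(t)=y).
\]
By Lemma~\ref{lem-est}(a), $|W^N(x)-W^N(y)|\le\omega(|x-y|)$ for $N$ large. By the Arzel\`a--Ascoli argument, along a further subsequence $\max_{E^N}|W^N-W|\to0$, where $W$ is continuous and $\min W=0$. The same inequality and Lemma~\ref{lem-est}(c) show that $W$ satisfies \eqref{eq-dom}. For every $\eps>0$ we have $\Pi^N(W>\eps)\to0$, and therefore $\Pi(W=0)=1$.

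We now show that $W$ is balanced. Let $(A,B)$ be a cover, and let $A_\delta,B_\delta$ be the closed $\delta$-neighborhoods of $A,B$ in $E$. Split the points of $E^N$ in $A_\delta\cup B_\delta$ into two sets. The set $A^N$ consists of those in $A_\delta\setminus B_\delta$, and of those in $A_\delta\cap B_\delta$ for which $Nx_1$ is even. The set $B^N$ consists of all the others. Points of either parity become dense in the convex set $E$, so $A^N\to A_\delta$ and $B^N\to B_\delta$ in the Hausdorff metric.

Since $\Pi^NQ=0$, formula \eqref{eq-def} applies to $\Pi^N$ with $U=A^N\cup B^N$. Summing it over $A^N$ gives $\Theta_{\Pi^N}(A^N,B^N)=\Theta_{\Pi^N}(B^N,A^N)$. By Lemma~\ref{lem-flux}, $\Phi_W(A_\delta,B_\delta)=\Phi_W(B_\delta,A_\delta)$. Letting $\delta\to0$, we find that $W$ is balanced.

In particular balanced functions exist. Exchanging two infima shows that $\Phi_{W_*}(A,B)$ is the infimum of $\Phi_{W'}(A,B)$ over all balanced $W'$. Hence $W_*$ is balanced, and it is continuous by Lemma~\ref{lem-bal}. Finally $0\le W_*\le W$, so $Z$ is a nonempty compact set and $\Pi(Z)=1$. \qed

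\subsection{Proof of Sufficiency}
\label{sec-suf}

In this subsection $W=W_*$, and $Y^N$ and $Q$ refer to the model $q^N=q$. We first construct the invariant measure that we want, and then read off the rates. The measure is the sum of a background measure and of finitely many measures concentrated near almost closed orbits. None of the terms is invariant. However, the defect of each term is exponentially small compared with the mass that another term puts at the same place, and this allows us to remove it by a small change of the rates.

\paragraph{Flows}
A \emph{flow} is a real function $J(x,e)$ of $x\in E^N$ and $e\in\calE$ that vanishes when $\beta_e(x)=0$. We extend it by $0$ outside $E^N$. Its divergence is
\[
\partial J(y)=\sum_e\big[J(y-v_e/N,e)-J(y,e)\big],
\]
and has total mass zero. For a measure $\rho$, let $J_\rho(x,e)=N\rho(x)\beta_e(x)$, so that $\partial J_\rho=\rho Q$. Suppose that
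\begin{equation}\label{eq-crit}
\rho>0\ \text{on }E^N,\qquad\partial J=0,\qquad|J-J_\rho|\le\eps J_\rho\ \text{ with }\eps<1.
\end{equation}
Define $q^N_e(x)=q_e(x)J(x,e)/J_\rho(x,e)$ when $\beta_e(x)>0$, and $q^N_e(x)=q_e(x)$ otherwise. Then $|q^N_e/q_e-1|\le\eps$, and $\rho/\rho(E^N)$ is the invariant probability for these rates.

We remove divergences as follows, writing $\|\sigma\|=\sum_x|\sigma(x)|$.

\begin{quote}
(R) Let $\Gamma\subset\calB$ be a point or a compact piece of orbit, and let $0<s<s'<r_0$. Let $\sigma$ be a signed measure on $E^N$, of total mass zero, supported within distance $s$ of $\Gamma$. For $N$ large, there is a flow with divergence $-\sigma$ that is bounded in absolute value by $\|\sigma\|$ and vanishes at distance more than $s'$ from $\Gamma$.
\end{quote}

Indeed, the $s$-neighborhood of $\Gamma$ is path connected, and the $v_e$ generate $H\cap\mathbb Z^d$. By rounding a continuous path to the lattice, we can join any two lattice points of this neighborhood by a simple path with steps $\pm v_e/N$ that stays within distance $s+C/N$ of $\Gamma$. Send the amount $\sigma(x)$ along such a path from each $x$ to one fixed lattice point of the neighborhood, with a minus sign on the edges that are crossed backwards. The sum of these flows satisfies (R).

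\paragraph{Measures near almost closed orbits}
Let $\mu_{z,T}=T^{-1}\int_0^T\delta_{\varphi_t(z)}\,dt$. Let $\|\sigma\|_{BL}$ be the supremum of $|\sigma(h)|$ over the $1$-Lipschitz functions $h$ with $|h|\le1$. This norm metrizes $\calP(E)$.

\begin{lem}\label{lem-trap}
For every $\eta\in(0,1)$ there are $\lambda>0$ and $r_1\in(0,r_0/4)$ with the following property. Let $0<r\le r_1$, $z\in\calB$ and $T\ge1$ be such that $|\varphi_T(z)-z|\le r$, and let $\Gamma=\{\varphi_t(z):0\le t\le T\}$. For $N$ large, there are a measure $\nu$ on $E^N$ and a flow $J$ such that:
\begin{enumerate}
\item[(i)] $|J-J_\nu|\le\eta J_\nu$;
\item[(ii)] $\partial J$ is supported within distance $3r$ of $\Gamma$, and $\|\partial J\|\le e^{-N(\lambda r-o(1))}$;
\item[(iii)] $\nu(x)\ge e^{-N(\lambda|x-z|+o(1))}$ for $|x-z|\le r/2$;
\item[(iv)] $\|\nu-\mu_{z,T}\|_{BL}\le\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
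Let $m$ be the number of edges in $\calE$, and choose $\lambda>0$ such that $e^{(4m+d)\lambda}\le1+\eta/4$. Put $u_0=(z-\varphi_T(z))/T$ and, for $0\le t\le T$,
\[
\gamma(t)=\varphi_t(z)+tu_0,\qquad a_e(t)=\beta_e(\varphi_t(z))+b_e(u_0).
\]
Then $\gamma(0)=\gamma(T)=z$, $|\gamma(t)-\varphi_t(z)|\le r$ and $\dot\gamma=\sum_ea_ev_e$. Moreover
\begin{equation}\label{eq-ratio}
|a_e(t)/\beta_e(x)-1|\le Cr\qquad\text{if }|x-\gamma(t)|\le r.
\end{equation}
We take $r_1<r_0/4$ so small that $Cr_1\le\eta/4$ and $r_1\le\eta/6$.

Let $M=\sum_{k\in H\cap\mathbb Z^d}e^{-\lambda|k|}$. For $u\in H$ define
\[
f(u)=\frac1M\int_{[0,1]^{\calE}}\exp\Big(-\lambda\Big|Nu-\sum_{e'}s_{e'}v_{e'}\Big|\Big)\,ds ,
\]
and define $f_e$ by the same formula with the term $s_ev_e$ left out. Both $Mf(u)$ and $Mf_e(u)$ are within a factor $e^{2m\lambda}$ of $e^{-N\lambda|u|}$. Since $f(u)=\int_0^1f_e(u-sv_e/N)\,ds$, the derivative of $f$ in the direction $v_e$ is
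\begin{equation}\label{eq-spline}
D_{v_e}f(u)=N\big[f_e(u)-f_e(u-v_e/N)\big].
\end{equation}
This is the classical differentiation rule for box splines \citep{dBHR}. These derivatives are continuous and the $v_e$ span $H$, so $f$ is $C^1$.

For $x$ in the infinite lattice $\{x\in N^{-1}\mathbb Z^d:\sum_ix_i=1\}$, let
\[
\tilde J(x,e)=\frac NT\int_0^Ta_e(t)\,f_e(x-\gamma(t))\,dt .
\]
By \eqref{eq-spline}, and because $\gamma$ is a closed curve,
\[
\partial\tilde J(x)=-\frac1T\int_0^T\sum_ea_e(t)\,D_{v_e}f(x-\gamma(t))\,dt=\frac1T\int_0^T\frac{d}{dt}f(x-\gamma(t))\,dt=0 .
\]
Let $\chi(x,t)$ be the indicator of $|x-\gamma(t)|\le r$, and set
\[
\nu(x)=\frac1T\int_0^T\chi(x,t)\,f(x-\gamma(t))\,dt,\qquad
J(x,e)=\frac NT\int_0^T\chi(x,t)\,a_e(t)\,f_e(x-\gamma(t))\,dt .
\]
Both are supported within distance $2r$ of $\Gamma$, hence in the interior of $E$.

By \eqref{eq-ratio}, the ratio of the integrands of $J$ and $J_\nu$ lies between $(1-\eta/4)e^{-4m\lambda}$ and $(1+\eta/4)e^{4m\lambda}$. This gives (i).

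We have $|J-\tilde J|\le e^{-N(\lambda r-o(1))}$ everywhere, and $\partial J=\partial(J-\tilde J)$. Also $\partial J$ is supported within distance $2r+2/N$ of $\Gamma$. This gives (ii).

For (iii), keep only the times $t\in[0,1/N]$ in the definition of $\nu$. At these times $|\gamma(t)-z|\le C/N$.

For (iv), let $n(t)=\sum_x\chi(x,t)f(x-\gamma(t))$. There is a lattice point within distance $d/N$ of $\gamma(t)$. Hence, without the factor $\chi$, this sum is within a factor $e^{(2m+d)\lambda}$ of $1$. The terms removed by $\chi$ add up to $o(1)$, uniformly in $t$. Thus $|n(t)-1|\le\eta/2$ for $N$ large. If $h$ is $1$-Lipschitz and $|h|\le1$, it follows that
\[
\Big|\sum_x\chi(x,t)f(x-\gamma(t))h(x)-h(\varphi_t(z))\Big|\le|n(t)-1|+2r\,n(t)\le\eta .
\]
Averaging over $t$ gives (iv).
\end{proof}

\paragraph{The background measure}
Let $\delta\in(0,1)$, and let $z_1,\dots,z_n\in\calB$ be distinct points such that every point of $\calB$ is within distance $\delta$ of one of them. Let $U$ be the set of points of $E^N$ within distance $2\delta$ of some $z_k$. Split $U$ into cells $U_1,\dots,U_n$ by assigning each point to a nearest $z_k$. For $N$ large no cell is empty. The set $U$ contains the lattice points of a fixed neighborhood of $\calB$.

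\begin{lem}\label{lem-base}
For $N$ large, there is a measure $\pi$ on $E^N$ such that:
\begin{enumerate}
\item[(i)] $\pi(x)\ge e^{-N(W(x)+o(1))}$ for all $x\in E^N$, and $\pi(E^N)\le e^{o(N)}$;
\item[(ii)] $\pi Q$ vanishes outside $U$, and its restriction $\sigma_k$ to $U_k$ has total mass zero and satisfies $\|\sigma_k\|\le e^{-N(W(z_k)-\omega(2\delta)-o(1))}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $w=e^{-NW}$ and $M_{kl}=\sum_{x\in U_k,\,y\in U_l}w(x)g_U(x,y)$. This matrix is irreducible, because $Y^N$ is. Hence there are $\alpha_1,\dots,\alpha_n>0$, with $\max_k\alpha_k=1$, such that
\begin{equation}\label{eq-alpha}
\sum_l\alpha_lM_{lk}=\alpha_k\sum_lM_{kl},\qquad k=1,\dots,n.
\end{equation}

We claim that $\min_k\alpha_k=e^{-o(N)}$. For a nonempty proper subset $I$ of $\{1,\dots,n\}$, write $U_I=\bigcup_{k\in I}U_k$. Every subsequence has a further subsequence along which $U_I$ and $U_{I^c}$ converge in the Hausdorff metric, and their limits form a cover. Since $W$ is balanced, Lemma~\ref{lem-flux} gives
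\begin{equation}\label{eq-cut}
\Theta_w(U_I,U_{I^c})=e^{o(N)}\,\Theta_w(U_{I^c},U_I).
\end{equation}
There are finitely many sets $I$, so this holds uniformly in $I$. Order the coefficients as $\alpha_{(1)}\ge\dots\ge\alpha_{(n)}$, and let $I$ be the set of indices of the $p$ largest, where $p<n$. Summing \eqref{eq-alpha} over $k\in I$ yields
\[
\alpha_{(p)}\Theta_w(U_I,U_{I^c})\le\sum_{k\in I,\,l\notin I}\alpha_kM_{kl}=\sum_{k\in I,\,l\notin I}\alpha_lM_{lk}\le\alpha_{(p+1)}\Theta_w(U_{I^c},U_I).
\]
By \eqref{eq-cut}, $\alpha_{(p)}\le e^{o(N)}\alpha_{(p+1)}$. Since $n$ is fixed, the claim follows.

Define $\pi=\alpha_kw$ on $U_k$, and extend it by \eqref{eq-ext}. By \eqref{eq-def} and \eqref{eq-alpha}, $\sigma_k$ has total mass zero and
\[
\|\sigma_k\|\le2\alpha_k\sum_lM_{kl}\le CN\,w(U_k).
\]
This proves (ii), since $W\ge W(z_k)-\omega(2\delta)$ on $U_k$.

By \eqref{eq-ext} and Lemma~\ref{lem-est}(d),
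\[
\pi(E^N)\le w(U)\big(1+CN\max_x\E_x\tau_U\big)\le e^{o(N)} .
\]
On $U$, the lower bound in (i) follows from the claim. Let $y\notin U$. A visit to $y$ has mean duration at least $1/(CN)$, so \eqref{eq-ext} gives
\[
\pi(y)\ge(CN)^{-1}\big(\min_k\alpha_k\big)\,\Theta_w(U,\{y\}).
\]
Consider a subsequence along which points $y^N\notin U$ converge to some $y^*$, and $U$ converges to some closed set $A\supset\calB$. By \eqref{eq-rep}, $\Phi_W(A,\{y^*\})\le W(y^*)$. Lemma~\ref{lem-flux} then gives $\pi(y^N)\ge e^{-N(W(y^*)+o(1))}$. By compactness and the continuity of $W$, the lower bound in (i) holds uniformly.
\end{proof}

\paragraph{End of the proof}
Let $\Pi$ be invariant with $\Pi(Z)=1$, and fix $\eta\in(0,1/4)$. Take $\lambda$ and $r_1$ from Lemma~\ref{lem-trap}. Choose $r\le r_1$, and then $\delta$, so small that with $\kappa=\lambda r/4$,
\begin{equation}\label{eq-par}
16C_0r^2\le\kappa,\qquad3\delta\le r/2,\qquad\omega(2\delta)+3\lambda\delta\le\kappa/2 .
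\end{equation}
The first condition can be met because $\kappa$ is linear in $r$.

By the theorems of Poincar\'e and Birkhoff, $\Pi$-almost every $z$ lies in $R\cap Z$ and is such that $\mu_{z,T}$ converges to some $\mu_z$ as $T\to\infty$. Moreover $\Pi=\int\mu_z\,\Pi(dz)$, so $\Pi$ lies in the closed convex hull of these $\mu_z$. Each such $z$ returns within distance $r$ of itself at arbitrarily large times. We can therefore find finitely many points $z'_l\in R\cap Z$, times $T'_l\ge1$, and weights $p_l>0$ with sum $1$, such that
\begin{equation}\label{eq-approx}
|\varphi_{T'_l}(z'_l)-z'_l|\le r,\qquad\Big\|\sum_lp_l\,\mu_{z'_l,T'_l}-\Pi\Big\|_{BL}\le\eta .
\end{equation}
Let $(\nu'_l,J'_l)$ be given by Lemma~\ref{lem-trap} for $(z'_l,T'_l)$.

Since $R$ is dense in $\calB$, we may take the points $z_1,\dots,z_n$ of Lemma~\ref{lem-base} in $R$. Choose $T_k\ge1$ with $|\varphi_{T_k}(z_k)-z_k|\le r$, and let $(\nu_k,J_k)$ be given by Lemma~\ref{lem-trap} for $(z_k,T_k)$. With $\pi$ from Lemma~\ref{lem-base}, put
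\begin{align*}
\rho&=\pi+\sum_ke^{-N(W(z_k)-\kappa)}\,\nu_k+e^{2\kappa N}\sum_lp_l\,\nu'_l,\\
J^0&=J_\pi+\sum_ke^{-N(W(z_k)-\kappa)}\,J_k+e^{2\kappa N}\sum_lp_l\,J'_l .
\end{align*}
Then $\rho>0$ and $|J^0-J_\rho|\le\eta J_\rho$. The divergence of $J^0$ is a sum of a fixed number of terms, each of total mass zero. We cancel each of them by (R). In doing so, we use that $J_\rho(x,e)\ge\rho(x)$ within distance $r_0$ of $\calB$, for $N$ large.

The first terms are the measures $\sigma_k$, whose sum is $\partial J_\pi$. We cancel $\sigma_k$ by a flow supported within distance $3\delta$ of $z_k$ and bounded by $e^{-N(W(z_k)-\omega(2\delta)-o(1))}$. On this support, Lemma~\ref{lem-trap}(iii) applied to $\nu_k$ gives
\[
\rho\ge e^{-N(W(z_k)-\kappa+3\lambda\delta+o(1))}.
\]
By \eqref{eq-par}, the correcting flow is at most $e^{-N(\kappa/2-o(1))}J_\rho$ in absolute value.

The other terms are the weighted divergences of the flows $J_k$ and $J'_l$. Consider one of them, with base point $z$ and piece of orbit $\Gamma$. Since $W(z'_l)=0$, its weight is in both cases at most $e^{-N(W(z)-2\kappa)}$. Recall that $\lambda r=4\kappa$. By Lemma~\ref{lem-trap}(ii), we can cancel this term by a flow supported within distance $4r$ of $\Gamma$ and bounded by $e^{-N(W(z)+2\kappa-o(1))}$. Now $W$ is constant on $\Gamma$, so \eqref{eq-quad} and \eqref{eq-par} give $W\le W(z)+\kappa$ on this support. There, by Lemma~\ref{lem-base}(i),
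\[
\rho\ge\pi\ge e^{-N(W(z)+\kappa+o(1))}.
\]
The correcting flow is thus at most $e^{-N(\kappa-o(1))}J_\rho$ in absolute value.

Let $J$ be the sum of $J^0$ and all the correcting flows. For $N$ large, $(\rho,J)$ satisfies \eqref{eq-crit} with $\eps=2\eta$.

It remains to compare $\rho$ with $\Pi$. Each $\nu_k$ has mass at most $2$, and $W\ge0$. The first two terms in the definition of $\rho$ therefore have total mass at most $e^{N(\kappa+o(1))}$. By Lemma~\ref{lem-trap}(iv) and \eqref{eq-approx}, $\|e^{-2\kappa N}\rho-\Pi\|_{BL}\le3\eta$ for $N$ large. In particular the mass of $e^{-2\kappa N}\rho$ is within $3\eta$ of $1$, and so $\|\rho/\rho(E^N)-\Pi\|_{BL}\le6\eta$.

We have shown that, for every $\eta\in(0,1/4)$ and all $N\ge N(\eta)$, there are rates with $|q^N_e/q_e-1|\le2\eta$ whose invariant probability is within $6\eta$ of $\Pi$. Letting $\eta$ tend to $0$ slowly enough with $N$, we obtain a model with limit rates $q$ for which $\Pi^N\to\Pi$. This completes the proof of Theorem~\ref{thm-main}. \qed

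\subsection{The Case of a Unique Limit}

In the remaining statements, $q$ is again as in Section~\ref{sec-mf}.

\begin{coro}\label{coro-unique}
A subset of $\calP(E)$ is the set of limit points of $(\Pi^N)$ for some model with limit rates $q$ if and only if it is nonempty, closed, and consists of invariant probabilities carried by $Z$. In particular:
\begin{enumerate}
\item $\Pi^N$ converges for every such model if and only if $Z$ carries exactly one invariant probability;
\item $\Pi^N\to\delta_{y^*}$ for every such model if and only if $\delta_{y^*}$ is the only invariant probability carried by $Z$.
\end{enumerate}
\end{coro}

\begin{proof}
The conditions are necessary, by Theorem~\ref{thm-main} and the compactness of $\calP(E)$. Conversely, given such a set, take a sequence $(\Pi_n)$ in it that passes infinitely often through each point of a countable dense subset. For each $n$, Theorem~\ref{thm-main} gives a model whose invariant probabilities converge to $\Pi_n$. Choose an increasing sequence $N_n$ such that, for $N\ge N_n$, the rates of this model are within $1/n$ of $q$ and its invariant probability is within $1/n$ of $\Pi_n$. Use the $n$th model for $N_n\le N<N_{n+1}$. The resulting model has the prescribed set of limit points. The two special cases follow.
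\end{proof}

\subsection{Computation of the Set $Z$}

Write $V(x,B)=\min_{y\in B}V(x,y)$. For bounded $W\ge0$, define
\[
\calT W(x)=\sup\big\{\Phi_W(B,A)-V(x,B):\ (A,B)\text{ is a cover and }x\in A\big\}.
\]

\begin{prop}\label{prop-iter}
The iterates $\calT^n0$ increase and converge uniformly to $W_*$.
\end{prop}

\begin{proof}
The inequality $\calT W\le W$ means that $\Phi_W(B,A)\le\Phi_W(A,B)$ for every cover. By symmetry, it holds if and only if $W$ is balanced. The map $\calT$ is monotone, and it is $1$-Lipschitz for the uniform norm. The cover $(E,E)$ shows that $\calT0\ge0$. Hence the iterates increase and stay below $W_*$.

Replacing $A$ by $A\cup\{x'\}$ shows that $\calT W(x')\ge\calT W(x)-2\omega(|x-x'|)$. The iterates are thus equicontinuous, and they converge uniformly to a fixed point of $\calT$. This fixed point is balanced and at most $W_*$, so it is equal to $W_*$.
\end{proof}

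In two cases the answer takes a closed form.

\begin{coro}\label{coro-fw}
Suppose that $\calB$ is the union of disjoint nonempty compact sets $K_1,\dots,K_n$, with $V=0$ on each $K_k\times K_k$. Let $V_{kl}$ be the value of $V$ on $K_k\times K_l$. Let $s_k$ be the least total weight, for the edge weights $V_{ij}$, of a spanning tree of $\{1,\dots,n\}$ directed towards $k$. Then the limits of $\Pi^N$, over all models with limit rates $q$, are exactly the invariant probabilities carried by the union of the sets $K_k$ for which $s_k$ is minimal.
\end{coro}

\begin{proof}
By \eqref{eq-dom}, $W_*$ takes a constant value $w_k$ on $K_k$. Since $Z$ is nonempty, \eqref{eq-rep} gives $\min_kw_k=0$. For every nonempty proper subset $I$ of $\{1,\dots,n\}$, balance gives
\[
\min_{k\in I,\,l\notin I}(w_k+V_{kl})=\min_{k\notin I,\,l\in I}(w_k+V_{kl}).
\]
By the Markov chain tree theorem \citep[Ch.~6, \S3]{FW}, the chain on $\{1,\dots,n\}$ with rates $e^{-NV_{kl}}$ has an invariant measure of the form $e^{-N(s_k+o(1))}$. Balancing its fluxes shows that $s$ satisfies the same equations as $w$.

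If $w-s$ were not constant, the equations for $w$ and for $s$ could not both hold for the set $I$ on which $w-s$ is maximal. Hence $w_k=s_k-\min_ls_l$. Since every invariant probability is carried by $\calB$, the result follows from Theorem~\ref{thm-main}.
\end{proof}

\begin{coro}
If $\calB$ is connected, then every invariant probability of $\varphi$ is the limit of $\Pi^N$ for some model with limit rates $q$.
\end{coro}

\begin{proof}
Let $W(y)=\min_{x\in\calB}V(x,y)$, and let $(A,B)$ be a cover. If both sets meet $\calB$, they have a common point in $\calB$, and $\Phi_W(A,B)=\Phi_W(B,A)=0$. Otherwise one of them, say $B$, contains $\calB$, and both quantities are equal to $\min_AW$. Thus $W$ is balanced. It vanishes on $\calB$, so $\calB\subset Z$.
\end{proof}

\end{document}
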